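# On the regularity of optimal trajectories of convex implicit systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit Lagrange problem

$$\min\int_0^1L(t,x,\dot x)\,dt,\qquad (x,\dot x)\in M_t,\quad x(0)=a,\quad x(1)=b,$$

when the epigraph of the cost is globally subanalytic and has closed convex sections at each time. No rank condition, bound on the index or constraint qualification is assumed. We prove that a unique minimizer is real analytic on an open set of full measure. Without uniqueness, some minimizer has this property, provided the cost has a lower bound of linear growth and some minimizer has its derivative in $L^r$, $r>1$. For convex problems, this replaces the open dense set of Sussmann's regularity theorem by one of full measure. If the cost is strictly convex along arcs, then along a Lipschitz solution of the Euler–Lagrange inclusion the singular times of the state are countable, and their order of accumulation is bounded in terms of the dimension.

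## 1. Introduction

Let a set $M_t\subset\mathbb R^n\times\mathbb R^n$ be given for each $t\in[0,1]$, for instance by equations $F(t,x,p)=0$ and inequalities $G(t,x,p)\le0$. We are concerned with the absolutely continuous solutions of

$$\mathcal P:\qquad \min\int_0^1L(t,x,\dot x)\,dt,\qquad (x,\dot x)\in M_t\ \text{a.e.},\quad x(0)=a,\quad x(1)=b.$$

Petit [11] treats autonomous equality constraints by extending the reduction procedure of Rabier and Rheinboldt [13]. Under constant rank assumptions, the procedure ends with an explicit control system, to which the maximum principle applies locally. Other necessary conditions, under rank or qualification assumptions, are given in [7, 8].

To reach absolutely continuous trajectories, Petit appeals to a countable family of intervals, of full total measure, on each of which $(x,\dot x)$ is continuous [11, Subsection 5.1, footnote]. An arbitrary admissible trajectory has no such family (Example 2.7). We ask whether an optimal one does, that is, whether a study of smooth arcs can describe it at almost every time.

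Finitely many intervals are not enough, even for convex polynomial problems. This is shown by the examples of Fuller [5], with a bounded control, and of Robbins [14], with a state constraint. Piecewise analyticity is known for special convex classes, such as the linear-quadratic problems of [3] and the separated continuous linear programs of [12]. For generic single-input time-optimal problems, Boarotto and Sigalotti [1] show that the singular set is countable.

The general result is due to Sussmann [18]. If an analytic problem with a compact subanalytic control set has a solution, then it has one which is analytic on an open dense set of times. This gives no information on the measure of the complement.

We prove that the complement can be taken negligible for convex subanalytic problems, under the uniqueness or integrability assumption of Theorem 2.4. The equations may have any index and may change rank. The state constraints may have any order and any subanalytic singularities, and a multiplier on $[0,1]$ need not exist.

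The proof uses Rockafellar's observation [15] that $(x-x')\cdot(\psi-\psi')$ is monotone along any two extremals of a convex problem. An extremal which is singular on a set of positive measure keeps returning to a manifold foliated by analytic extremals. If its excursions could change this monotone quantity, their timing could be varied so as to close a loop, contradicting monotonicity. This is the content of Section 3. In Section 4 we deduce that, near almost every time, the trajectory satisfies an analytic affine relation. A separate argument is needed at the times where all multipliers vanish. The relation eliminates one state variable, and the procedure is repeated.

## 2. Definitions and main results

**Definition 2.1.** A set is *tame* if it is globally subanalytic, that is, definable in $\mathbb R_{\rm an}$. A *system* is a tame set $M\subset I\times\mathbb R^n\times\mathbb R^n$, where $I$ is an interval. It is *convex* if all its sections $M_t$ are convex. A *trajectory* is an absolutely continuous $x$, defined on a subinterval, with $(x,\dot x)\in M_t$ a.e. Its *singular set* $\Sigma(x)$ is the closed set of times near which it is not real analytic.

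Semialgebraic sets and bounded subanalytic sets are tame. So are sets given by finitely many polynomial equations and inequalities in $(x,p)$ whose coefficients are analytic on $[0,1]$. The properties (S1)–(S5) that we use are recalled in Subsection 5.2.

**Definition 2.2.** Extend $L$ by $+\infty$ outside $M$. The problem $\mathcal P$ is *tame and convex* if the epigraph of $L$ is tame and each $L_t=L(t,\cdot,\cdot)$ is convex and lower semicontinuous. A trajectory from $a$ to $b$ is *admissible* if the positive part of $L(t,x,\dot x)$ is integrable. A *minimizer* is an admissible trajectory of least cost, this cost being finite.

The following theorems are proved in Subsection 5.1.

**Theorem 2.3.** (Unique trajectories) *Let $x$ be a trajectory of a convex system on a compact interval. If no other trajectory on this interval has the same endpoint values, then $\Sigma(x)$ has measure zero.*

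**Theorem 2.4.** (Regularity almost everywhere) *Let $\mathcal P$ be tame and convex.*

(a) *If $\mathcal P$ has exactly one minimizer, it is analytic on an open set of full measure.*

(b) *Suppose that $L\ge-C(1+|x|+|p|)$ and that some minimizer has its derivative in $L^r$, $r>1$. Then some minimizer is analytic on an open set of full measure.*

In particular, (b) applies whenever $L\ge |p|^r-C$ with $r>1$ and an admissible trajectory exists.

We say that $L$ is *strictly convex along arcs* if the following holds. Two trajectories on an interval coincide as soon as they agree at one time and, for a.e. $t$, the function $L_t$ is affine on the segment joining their values of $(x,\dot x)$. Strict convexity of the cost in the velocity, or in the state, in the sense that it is affine on no segment along which that variable changes, is enough.

**Theorem 2.5.** (Finite order of accumulation) *Let $\mathcal P$ be tame and convex, with $L$ strictly convex along arcs. Let $(x,\psi)$ be a Lipschitz solution of*

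$$(\dot\psi,\psi)\in\partial L_t(x,\dot x)\quad\text{a.e. on }[0,1].\tag{2.1}$$

*Then $\Sigma(x)$ is countable, and its derived set of order $2^{2n+2}$ is empty.*

**Example 2.6.** Theorem 2.4 covers descriptor systems $E(t)\dot x=A(t)x+B(t)u$ with arbitrary analytic matrices, linear matrix inequalities in $(x,u)$ and a convex semialgebraic cost. As in [11], one writes $u$ as the derivative of an additional state. Free endpoint values are fixed at those of a minimizer.

Theorem 2.5 covers the normal extremals of Fuller's problem, where $L=x_1^2$, $\dot x_1=x_2$ and $|\dot x_2|\le1$. Thus the singular set can be infinite in both theorems.

**Example 2.7.** Let $K\subset[0,1]$ be compact, nowhere dense and of positive measure. Let $f\ge0$ be a smooth function vanishing exactly on $K$. The problem

$$\min\int_0^1f(t)\dot x\,dt,\qquad 0\le\dot x\le1,\quad x(0)=0,\quad x(1)=|K|$$

has the unique minimizer given by $\dot x=\mathbf 1_K$. Hence tame data cannot be replaced by smooth data. The same trajectory minimizes the tame cost $L=0$, so (b) cannot be asserted for every minimizer.

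**Remark 2.8.** We do not know whether the singular set in Theorem 2.3 is always countable. We make no claim about nonconvex problems.

## 3. Geometry of monotone implicit systems

Sets of times need not be measurable below, and *non-null* means of positive outer measure. We often use that all but countably many points of a subset of $\mathbb R$ are accumulation points of it from the right.

### 3.1. Reduction along a trajectory

Let $\mathcal G\subset I\times\mathbb R^m\times\mathbb R^m$ be a system. An analytic submanifold $S\subset I\times\mathbb R^m$ is *foliated* if it has an analytic tangent vector field $(1,f)$ with $(t,z,f(t,z))\in\mathcal G$. The integral curves of this field are its *leaves*.

The next lemma is a stratified form of the reduction of [11, 13]. Stratifications are used in a similar way in [18].

**Lemma 3.1.** *Let $z:I\to\mathbb R^m$ be differentiable, with $(t,z,\dot z)\in\mathcal G$, at each point of a non-null set $T$. Write $T_S=\{t\in T:(t,z(t))\in S\}$. There is a tame foliated manifold $S$ such that $T_S$ is non-null, while $T_{S'}$ is null for every tame $S'$ with $\dim S'<\dim S$.*

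*Proof.* Choose a tame $S$ of least dimension with $T_S$ non-null. By (S2) we may take it to be an analytic manifold. At each non-isolated point of $T_S$, the vector $(1,\dot z)$ is tangent to $S$.

Let $S_1$ be the tame set of points $(t,z)\in S$ admitting a tangent vector $(1,v)$ with $(t,z,v)\in\mathcal G$. Then $T_{S_1}$ is non-null. Choose such a vector tamely on $S_1$, and partition $S_1$ into cells on which it is analytic. One cell carries a non-null part of $T$. By minimality it has the dimension of $S$, so it is open in $S$. This cell is the required manifold. ∎

### 3.2. Transitions between leaves

Let $I$ be a bounded open interval and $P\subset\mathbb R^d$ a bounded open box. Let $B(t,c,c')$ be analytic near the closure of $I\times P\times P$, with

$$B(t,c,c')=B(t,c',c),\qquad B(t,c,c)=0,\qquad \partial_tB\ge0.$$

**Definition 3.2.** For $t<t'$, there is a *transition* from $(t,c)$ to $(t',c')$ if $B(\cdot,c,c')$ is not identically zero and

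$$B(t,c,e)\le B(t',c',e)\quad\text{for all }e\in P.\tag{3.1}$$

Let $X^+$ be the tame set of points of $I\times P$ from which there are transitions to arbitrarily close points.

**Theorem 3.3.** *The set $X^+$ has dimension at most $d$.*

*Proof.* Suppose that $X^+$ has interior points. For $(t,c)\in X^+$ and $\varepsilon>0$, choose tamely a transition of length less than $\varepsilon$. Apply (S4), replacing $\varepsilon$ by a power of itself. We obtain an open box $I_0\times P_0$ and maps $h_t(c)$, $g_t(c)$, analytic in $(t,c,\varepsilon)$ up to $\varepsilon=0$, with

$$h_t(c)=O(\varepsilon),\qquad g_t(c)=c+O(\varepsilon),$$

such that for small $\varepsilon>0$ there is a transition from $(t,c)$ to $(t+h_t(c),g_t(c))$.

For a word $\mathbf t=(t_1,\dots,t_k)\in I_0^k$, possibly empty, put $g_{\mathbf t}=g_{t_k}\circ\dots\circ g_{t_1}$. Call two words *neighbours* if their lengths differ by at most one. The Taylor coefficients in $\varepsilon$ of

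$$B(t,g_{\mathbf t}(c),g_{\mathbf s}(c))$$

are analytic in $t$, in $c$ and in the letters of the words. Let $\kappa$ be the least order at which one of these coefficients, for some pair of neighbouring lengths, is not identically zero. It is finite, since $B(\cdot,c,g_t(c))\not\equiv0$ for $\varepsilon>0$.

For neighbours, denote the coefficient of order $\kappa$ by $b(t,\mathbf t,\mathbf s,c)$. All lower coefficients vanish identically, so $b$ has the following properties.

(i) It is nondecreasing in $t$.

(ii) It does not decrease when the letter $t$ is appended to either word, provided the words remain neighbours. This follows from (3.1) and $h_t=O(\varepsilon)$.

(iii) It is unchanged when a common prefix is deleted, since a prefix changes $c$ by $O(\varepsilon)$.

(iv) It vanishes if $g_{\mathbf t}(c)\equiv g_{\mathbf s}(c)$ modulo $\varepsilon^{\kappa+1}$.

Fix $c$ and $k\ge1$ such that $b(\cdot,\cdot,\cdot,c)$ is not identically zero on words of lengths $(k,k)$, or on words of lengths $(k,k-1)$.

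Consider words made of $d\kappa+1$ blocks of $k$ letters, and the analytic map

$$\Psi(\mathbf t)=g_{\mathbf t}(c)\bmod\varepsilon^{\kappa+1}.$$

It takes values in an affine space of dimension $d\kappa$. Let $\rho_j$ be the maximal rank of its derivative with respect to the blocks numbered $j$ and higher, with $\rho_{d\kappa+2}=0$. This sequence is nonincreasing and bounded by $d\kappa$. Hence $\rho_j=\rho_{j+1}$ for some $j$. (This stabilization of ranks is familiar from accessibility arguments [6].)

Choose a word with strictly increasing letters at which both ranks are maximal. By the rank theorem, every small change of its $j$-th block can be compensated by a small change of the later blocks, leaving $\Psi$ and the earlier blocks unchanged.

Let $\mathbf t,\mathbf s$ be two words obtained in this way, so close that $\max(t_i,s_i)<\min(t_{i+1},s_{i+1})$ for all $i$. Their prefixes $\mathbf t_{\le t}$ and $\mathbf s_{\le t}$, formed by the letters not exceeding $t$, are always neighbours. By (i) and (ii),

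$$\beta(t)=b(t,\mathbf t_{\le t},\mathbf s_{\le t},c)$$

is nondecreasing. When $t_i=s_i$, one applies (ii) twice. By (iv), $\beta$ vanishes before the first letters and after the last ones. Thus $\beta\equiv0$.

Delete the common first $j-1$ blocks, using (iii). The two $j$-th blocks range independently over an open set. Taking $t$ just after these blocks shows that $b$ vanishes on an open set of arguments with lengths $(k,k)$. Taking $t$ between their last letters shows the same for lengths $(k,k-1)$. By analyticity both functions vanish identically, a contradiction. ∎

Replacing $B(t,c,c')$ by $-B(-t,c,c')$ gives the same bound for the corresponding set $X^-$ in reversed time.

### 3.3. Contact with a leaf

Let $Q$ be a quadratic form on $\mathbb R^m$, of any signature. The system $\mathcal G$ is *monotone* if $Q(\zeta-\zeta')$ is nondecreasing for any two analytic trajectories on a common interval.

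A right-continuous function $z$, locally of bounded variation, is a *generalized trajectory* if $(t,z,\dot z)\in\mathcal G$ a.e. and $Q(z-\zeta)$ is nondecreasing for every analytic trajectory $\zeta$.

A foliated manifold $S$ of dimension $d+1$ is covered by countably many relatively compact flow boxes $(t,c)\mapsto(t,\zeta_c(t))$. If $\mathcal G$ is monotone, Theorem 3.3 applies in each box to

$$B(t,c,c')=Q(\zeta_c(t)-\zeta_{c'}(t)).$$

We regard $X^\pm$ as tame subsets of $S$, of smaller dimension.

**Proposition 3.4.** *Let $z$ be a generalized trajectory of a monotone system.*

(a) *Suppose that $(t,z(t))$ lies in a flow box of $S$, outside $X^+$. Let $\zeta$ be the leaf through this point. If $t'>t$ is close enough to $t$ and $(t',z(t'))\in S$, then $Q(z-\zeta)=0$ on $[t,t']$.*

(b) *For a.e. $t$ there is an analytic trajectory $\zeta$, defined near $t$, such that $\zeta(t)=z(t)$ and $Q(z-\zeta)=0$ on a right neighbourhood of $t$.*

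*Proof.* (a) By right-continuity, $z(t)=\zeta_c(t)$ and $z(t')=\zeta_{c'}(t')$ with $c'$ close to $c$. The monotonicity of $Q(z-\zeta_e)$ gives (3.1). Since $(t,c)\notin X^+$, we must have $B(\cdot,c,c')\equiv0$. The nondecreasing function $Q(z-\zeta_c)$ therefore vanishes at both $t$ and $t'$.

(b) Suppose that the set $T$ of exceptional times is non-null. After removing a null set, apply Lemma 3.1. Some flow box of $S$ carries a non-null part of $T$, while its subset $X^+$ carries a null part. Hence some $t\in T_S$ satisfies the hypothesis of (a) and is a right accumulation point of $T_S$. By (a) it is not exceptional, a contradiction. ∎

**Remark 3.5.** Taking $Q=-|z|^2$, one sees that every absolutely continuous solution of $\dot z\in-A_t(z)$, where $A$ has a tame graph and each $A_t$ is monotone, is analytic on an open set of full measure.

## 4. Reduction of a convex system

We write $\pi(x,p)=x$, and use $\operatorname{aff}$ and $\operatorname{ri}$ for the affine hull and the relative interior. We use the standard rules for relative interiors [16, §6].

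Outside finitely many times, a tame family $V_t$ of affine subspaces of $\mathbb R^n$ is an analytic bundle. We denote by $TV_t$ the set of pairs $(v(t),\dot v(t))$, where $v$ is a smooth section of it.

**Lemma 4.1.** *Let $N$ be a convex system with nonempty sections, and $V_t=\operatorname{aff}\pi(N_t)$. Suppose that $N_t\subset TV_t$ outside finitely many times. Then, for all but finitely many $s$, each point of $\operatorname{ri}N_s$ equals $(y(s),\dot y(s))$ for an analytic $y$ with $(y,\dot y)\in\operatorname{ri}N_t$ near $s$.*

*Proof.* The map $\pi:\operatorname{aff}N_t\to V_t$ is onto. Choose an analytic family of affine right inverses passing through the given point. It defines a linear differential equation on the bundle $V$. By (S3), the solution stays in the relative interior for a short time. ∎

The next lemma applies the reduction procedure to a dual cone, in the spirit of facial reduction [2]. We put

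$$C^*=\{(\alpha,\nu):\alpha\cdot x+\nu\cdot p\ge0\ \text{ for all }(x,p)\in C\}.$$

**Lemma 4.2.** *Let $C_t\subset\mathbb R^n\times\mathbb R^n$ be a tame family of closed convex cones. For all but finitely many $s$, at least one of the following holds.*

(a) *There is an analytic $\nu$ near $s$, with $\nu(s)\ne0$ and $(\dot\nu,\nu)\in C_t^*$.*

(b) *There is a tame map $d(N,t)$ such that, for every real $N$ and all $t>s$ close enough to $s$, depending on $N$,*

$$\Big(d,\ \partial_td+\frac N{t-s}\,d\Big)\in\operatorname{ri}C_t.\tag{4.1}$$

*Proof.* We subdivide the time interval finitely whenever necessary, and argue by induction on $\dim C_t^*$. If $C_t^*=0$, take $d=0$.

Otherwise let $U_t$ be the span of the second components of the elements of $C_t^*$, and let $v_i(t)$ be a tame analytic basis of $U_t^\perp$. The lines spanned by the vectors $(0,v_i)$ are contained in $C_t$.

Suppose first that

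$$\alpha\cdot v_i+\nu\cdot\dot v_i=0\quad\text{for all }i\text{ and all }(\alpha,\nu)\in C_t^*.\tag{4.2}$$

Then $U_t\ne0$, since otherwise $C_t^*=0$. Moreover (4.2) says that $(\nu,\alpha)\in TU_t$. Lemma 4.1 gives (a).

If (4.2) fails, let $C_t'$ be the closure of $C_t+\operatorname{span}\{(v_i,\dot v_i)\}$. Its dual is contained in $C_t^*$ and has smaller dimension. If (a) holds for $C'$, it holds for $C$. Suppose that (b) holds for $C'$, with a map $d'$. We have

$$\operatorname{ri}C_t'=\operatorname{ri}C_t+\operatorname{span}\{(v_i,\dot v_i)\}.$$

So there are tame functions $\varphi_i(N,t)$ with

$$\Big(d',\ \partial_td'+\frac N{t-s}d'\Big)+\sum_i\varphi_i\,(v_i,\dot v_i)\in\operatorname{ri}C_t.$$

Put $d=d'+\sum\varphi_iv_i$. The left side of (4.1) differs from the last expression by a linear combination of the $(0,v_i)$. Hence (b) holds for $C$. ∎

**Proposition 4.3.** *Let $x$ be as in Theorem 2.3, for a convex system $M$ with $n\ge1$. Almost every time has a neighbourhood on which $\nu\cdot x$ is analytic for some analytic, nowhere vanishing $\nu$.*

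*Proof.* Let $Z$ be the closed set of times without this property, and suppose that it is non-null. We shall construct a second trajectory with the endpoint values of $x$.

**Step 0: an interior trajectory.** On an interval where $\operatorname{aff}\pi(M_t)\ne\mathbb R^n$, the set $Z$ is finite. We may therefore apply Lemma 4.1, with $V_t=\mathbb R^n$, at a density point of $Z$. This gives a compact interval $J$, with $Z\cap J$ non-null, and an analytic $y$ with

$$(y,\dot y)\in\operatorname{ri}M_t\quad\text{on }J.$$

We take $J$ so small that $\operatorname{aff}M_t$ is an analytic bundle over it, in which $\operatorname{ri}M_t$ is open. We also fix an analytic matrix $A(t)$ such that $(v,A(t)v)$ is parallel to $\operatorname{aff}M_t$ for all $v\in\mathbb R^n$. All times below are interior to $J$.

**Step 1: multipliers vanish almost everywhere on $Z$.** A *multiplier* on an open interval is a right-continuous $\psi$, locally of bounded variation, such that

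$$(\xi-x)\cdot d\psi+\psi\cdot(p-\dot x)\,dt\ge0\tag{4.3}$$

as a measure, whenever $\xi$ is continuous, $p$ is integrable and $(\xi,p)\in M_t$ a.e. on a subinterval.

Let $Z_0$ be the set of $\tau\in Z$ such that every multiplier defined near $\tau$ vanishes at $\tau$. We claim that $Z\setminus Z_0$ is null.

Let $\mathcal G$ be the system with state $(w,\nu)$ and velocity $(q,\alpha)$ given by

$$(w,q)\in M_t,\qquad \alpha\cdot(\xi-w)+\nu\cdot(p-q)\ge0\quad\text{for all }(\xi,p)\in M_t.$$

Adding these inequalities for two trajectories shows that $\mathcal G$ is monotone for $Q(w,\nu)=-w\cdot\nu$.

Let $\psi$ be a multiplier and $z=(x,\psi)$. By (S2), countably many continuous local sections of $M$ have dense values in $M_t$ for all but finitely many $t$. The absolutely continuous part of (4.3), for these sections, shows that $(t,z,\dot z)\in\mathcal G$ a.e. If $\zeta=(w,\nu)$ is an analytic trajectory of $\mathcal G$, then

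$$Q(z-\zeta)=\psi\cdot(w-x)+\nu\cdot(x-w),\tag{4.4}$$

and both terms are nondecreasing. Thus $z$ is a generalized trajectory.

By Proposition 3.4(b), for a.e. $\tau$ there is such a $\zeta$ with $\nu(\tau)=\psi(\tau)$ for which (4.4) vanishes just to the right of $\tau$. There $\nu\cdot(x-w)$ is constant, so $\nu\cdot x$ is analytic. If $\psi(\tau)\ne0$, it follows that $\tau$ is not a right accumulation point of $Z$. Hence $\psi=0$ a.e. on $Z$.

Finally, each point of $Z\setminus Z_0$ is the left endpoint of an open interval carrying a nowhere vanishing multiplier. The union of these intervals contains all but countably many points of $Z\setminus Z_0$, and it is the union of countably many of them. Each meets $Z$ in a null set, which proves the claim.

**Step 2: gluing across $Z_0$.** *Let $s_1<\tau<s_2$ with $\tau\in Z_0$. Let $y_1,y_2$ be $C^1$ on $[s_1,s_2]$, with $(y_i,\dot y_i)\in\operatorname{ri}M_t$. For all small $\varepsilon>0$, there is a trajectory on $[s_1,s_2]$ which agrees with $x+\varepsilon(y_i-x)$ at $s_i$, for $i=1,2$.*

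By convexity, it suffices to show that

$$D=\big((y_1-x)(s_1),\,(y_2-x)(s_2)\big)$$

belongs to the convex cone generated by the endpoint values of $\xi-x$, where $\xi$ ranges over the trajectories on $[s_1,s_2]$. If it does not, there is $(\psi_1,\psi_2)\ne0$ such that

$$\ell(\xi):=\psi_2\cdot(\xi-x)(s_2)-\psi_1\cdot(\xi-x)(s_1)\ge0$$

for all these trajectories, while

$$\psi_2\cdot D_2-\psi_1\cdot D_1\le0.\tag{4.5}$$

We obtain a multiplier by the perturbation method of [17]. For continuous $e:[s_1,s_2]\to\mathbb R^n$, put

$$\phi(e)=\inf\{\ell(\xi):\ \xi\text{ absolutely continuous},\ (\xi+e,\dot\xi)\in M_t\text{ a.e.}\}.$$

This function is convex and $\phi(0)=0$. It is bounded above near $0$ in the uniform norm: take $\xi=y_1+\eta$, where $\dot\eta=A(\eta+e)$ and $\eta(s_1)=0$. So it has a subgradient at $0$, and there is a vector measure $\mu$ with $\phi(e)\ge-\int e\cdot d\mu$.

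Let $\xi$ be continuous and $p$ integrable, with $(\xi,p)\in M_t$ a.e. For every primitive $\hat\xi$ of $p$,

$$\ell(\hat\xi)+\int(\xi-\hat\xi)\cdot d\mu\ge0.$$

Varying the constant of integration gives $\mu([s_1,s_2])=\psi_2-\psi_1$. Put $\psi(t)=\psi_1+\mu([s_1,t])$. Integration by parts then gives

$$\int(\xi-x)\cdot d\mu+\int\psi\cdot(p-\dot x)\,dt\ge0.$$

We may replace $(\xi,p)$ by $(1-\chi)(x,\dot x)+\chi(\xi,p)$, for any continuous cutoff $0\le\chi\le1$. Thus (4.3) holds on $[s_1,s_2]$, with $d\psi=\mu$. Since $\tau\in Z_0$, we have $\psi(\tau)=0$.

Let $\sigma_i$ be the nonnegative measure (4.3) associated with $(y_i,\dot y_i)$. Then

$$\sigma_1([s_1,\tau])=-\psi_1\cdot D_1,\qquad \sigma_2((\tau,s_2])=\psi_2\cdot D_2.$$

By (4.5) both numbers are zero. Now use $(y_i,\dot y_i)\pm(v,Av)$ in (4.3), with $v$ small and constant. This gives $\mu+A^T\psi\,dt=0$ on $[s_1,\tau]$ and on $(\tau,s_2]$. So $\mu$ has no atoms, and $\psi$ solves a homogeneous linear equation and vanishes at $\tau$. Hence $\psi_1=\psi_2=0$, a contradiction.

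**Step 3: reaching the interior.** *Let $J'$ be a compact subinterval with $Z_0\cap J'$ non-null. There is a trajectory, defined on an initial part of $J'$ and starting on $x$, which is analytic and has its state and velocity in $\operatorname{ri}M_t$ on some open interval meeting $Z_0$.*

Consider all trajectories $\xi$ defined on initial parts of $J'$ and starting on $x$. Let $k$ be the largest integer such that, for one of them, the smallest face of $M_t$ containing $(\xi,\dot\xi)$ has dimension $k$ on a non-null subset of $Z_0$.

Apply Lemma 3.1 to this $\xi$ and to the system formed by the points of $M_t$ whose smallest face has dimension $k$. We obtain an analytic trajectory $w$ of this system, on an interval $[t_1,t_2]\subset J'$, with $w(t_1)=\xi(t_1)$. We choose $t_1$ so that $Z_0$ is non-null in each of its right neighbourhoods. Let $\Phi_t$ be the smallest face containing $(w,\dot w)$. It is a tame family, and $(w,\dot w)\in\operatorname{ri}\Phi_t$.

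Follow $\xi$ until $t_1$, continue along $w$, and average the result with $x$. On $[t_1,t_2]$, the smallest face of this average contains both $\Phi_t$ and $(x,\dot x)$. Nested faces of equal dimension coincide, so the maximality of $k$ gives

$$(x,\dot x)\in\Phi_t\quad\text{for a.e. }t\in Z_0\cap[t_1,t_2].\tag{4.6}$$

Over a subinterval, choose a tame analytic bundle of linear subspaces $V_t$, of least dimension, such that $x-w\in V_t$ on a non-null set $Z_1\subset Z_0$. Let $\mathcal A_t$ consist of the elements of $TV_t$ parallel to $\operatorname{aff}\Phi_t$. By differentiation along $Z_1$ and by (4.6),

$$(x-w,\dot x-\dot w)\in\mathcal A_t\quad\text{a.e. on }Z_1.$$

By minimality, $\pi(\mathcal A_t)=V_t$ on a subinterval carrying a non-null part of $Z_1$. After shrinking it, choose analytic linear maps $\Lambda_t:V_t\to\mathbb R^n$ with $(v,\Lambda_tv)\in\mathcal A_t$.

Put

$$C_t=\operatorname{cl}\Big(\operatorname{cone}\big(M_t-(w,\dot w)\big)+\{0\}\times V_t\Big).$$

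Apply Lemma 4.2 at a point $s\in Z_1$ which is a right accumulation point of $Z_1$ and avoids the finitely many exceptional times, including those of (S3) for $\Phi$.

In case (a), the function $\nu\cdot(x-w)$ is nondecreasing. It vanishes on $Z_1$, because $\nu\perp V_t$. So it vanishes on a right neighbourhood of $s$, whose interior meets $Z$. This contradicts the definition of $Z$.

Thus case (b) holds. By the rules for relative interiors, there are tame maps $v(N,t)\in V_t$ and $\theta(N,t)>0$ such that

$$(w,\dot w)+\theta\Big(d,\ \partial_td+\frac N{t-s}d-v\Big)\in\operatorname{ri}M_t.$$

The same holds with any smaller positive $\theta$. By (S5), there is an integer $l\ge0$, independent of $N$, such that $|d|$, $|\partial_td|$, $|v|$ and $1/\theta$ are at most $(t-s)^{-l}$ for $t$ close to $s$.

Take $N=l+2$, and put $\delta=(t-s)^Nd$ and $u=(t-s)^Nv$. Then $\delta$, $\dot\delta$ and $u$ tend to zero at $s$, and

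$$(w,\dot w)+2(\delta,\dot\delta-u)\in\operatorname{ri}M_t\tag{4.7}$$

for $t>s$ close to $s$. Solve $\dot\eta=\Lambda_t\eta-u$, $\eta(s)=0$, in the bundle $V$. For $t$ close to $s$,

$$(w,\dot w)+2(\eta,\Lambda_t\eta)\in\Phi_t\subset M_t.\tag{4.8}$$

The midpoint of (4.7) and (4.8) consists of $w+\delta+\eta$ and its derivative, and it lies in $\operatorname{ri}M_t$. This trajectory leaves $w$ at time $s$ and is analytic just after $s$. Following $\xi$, then $w$, then $w+\delta+\eta$ proves the assertion.

**Step 4: a second trajectory.** Choose three disjoint compact intervals $J_1<J_2<J_3$, each meeting $Z_0$ in a non-null set. Let $y^+$ be given by Step 3 in $J_1$. That step used only that $Z_0$ is a non-null subset of $Z$, so it also applies in reversed time. It gives a trajectory $y^-$ in $J_3$ which ends on $x$.

For small $\varepsilon>0$, follow successively

$$x,\qquad x+\varepsilon(y^+-x),\qquad x+\varepsilon(y-x),\qquad x+\varepsilon(y^--x),\qquad x,$$

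using Step 2 for the two middle junctions. The result is a trajectory with the endpoint values of $x$. By uniqueness it equals $x$, so $x=y$ on $J_2$. Then $x$ is analytic near a point of $Z$, a contradiction. ∎

## 5. Appendix

### 5.1. Proof of main results

*Proof of Theorem 2.3.* We argue by induction on $n$, the case $n=0$ being trivial. By concatenation, the restriction of $x$ to any compact subinterval is also the only trajectory with its endpoint values.

By Proposition 4.3, almost all times are covered by the interiors of countably many compact intervals on which, after renumbering the coordinates,

$$x_n=\gamma_0(t)+\sum_{i<n}\gamma_i(t)x_i$$

with analytic coefficients. Substitute this relation and its derivative in $M$. The result is a tame convex system in $n-1$ variables, of which $(x_1,\dots,x_{n-1})$ is the only trajectory with its endpoint values. The induction hypothesis applies on each interval. ∎

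*Proof of Theorem 2.4.* (a) Let $x$ be the minimizer. Add a state $x_{n+1}$ subject to $\dot x_{n+1}\ge L(t,x,\dot x)$, going from $0$ to the optimal cost. This is a convex system. A trajectory with the prescribed endpoint values projects to a minimizer and satisfies the new constraint with equality. So it is unique, and Theorem 2.3 applies.

(b) We may take $r$ rational. The derivatives of minimizers which belong to $L^r$ form a nonempty convex set, closed in $L^r$ by Fatou's lemma. This set has a unique element $\dot x$ of least norm. Add $x_{n+1}$ as above, and a state with $\dot x_{n+2}\ge|\dot x|^r$, going from $0$ to the $r$-th power of this least norm. Again there is exactly one trajectory with these endpoint values, and Theorem 2.3 applies. ∎

*Proof of Theorem 2.5.* Say that a subset of $\mathbb R$ has *height* at most $k$ if it becomes empty after removing its isolated points $k$ times. This property is local. It is equivalent to being a union of $k$ discrete sets: in such a union, each point has a punctured neighbourhood which is a union of $k-1$ discrete sets, and one concludes by induction. In particular, height is subadditive.

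Put $z=(x,\psi)$. Let $\mathcal G$ be the system (2.1), with velocities restricted to a closed ball containing $\dot z$ a.e. It is monotone for $Q(x,\psi)=x\cdot\psi$, and $z$ is a generalized trajectory.

The inclusion $(\alpha,\psi)\in\partial L_t(x,p)$ is equivalent to

$$L_t(x,p)+L_t^*(\alpha,\psi)\le\alpha\cdot x+\psi\cdot p.$$

So $\mathcal G_t$ is closed, and its set of velocities $\mathcal G(t,z)$ over each state is compact and convex. By (S3), $\mathcal G$ is closed outside a finite set $F$ of times, in which we include $0$ and $1$.

If $Q(z-\zeta)$ is constant on an interval, with $\zeta=(w,\nu)$ a trajectory of $\mathcal G$, then both subgradient inequalities are equalities a.e. Hence $L_t$ is affine between $(x,\dot x)$ and $(w,\dot w)$. If also $x=w$ at one time, strict convexity along arcs gives $x=w$ on the interval.

Let $Z=\Sigma(x)\setminus F$ and $Z_S=\{t\in Z:(t,z(t))\in S\}$. We show by induction that, for tame $S$ of dimension at most $k$, the set $Z_S$ has height at most $r_k=2^{k+1}-1$. For $k=0$ it is finite.

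For $k\ge1$, use (S1) and (S2) to partition $S=S_0\cup S_1\cup S_2$, where:

- $\dim S_0<k$;
- $S_1$ and $S_2$ are analytic $k$-manifolds, open in $S$;
- no vector $(1,v)$ with $v\in\mathcal G(t,z)$ is tangent to $S_1$;
- $S_2$ is foliated.

The set $Z_{S_1}$ is discrete. Indeed, at a non-isolated point $t$, the difference quotients of $z$ along $Z_{S_1}$ have a limit point $v$, and $(1,v)$ is tangent to $S_1$. These quotients are averages of nearby velocities. Closedness and convexity give $v\in\mathcal G(t,z(t))$, which is excluded.

Next let $t\in Z_{S_2}$ correspond to a point of a flow box outside $X^+\cup X^-$. Suppose that $Z_{S_2}$ accumulates at $t$ from one side. Proposition 3.4(a), or its reversed form, shows that $x$ is the state component of a leaf on that side of $t$. This is impossible, since singular times accumulate there. So $t$ is isolated.

Since $X^+\cup X^-$ has dimension less than $k$, the set $Z_{S_1\cup S_2}$ has height at most $1+r_{k-1}$ locally, and hence globally. Adding $Z_{S_0}$ gives $1+2r_{k-1}=r_k$.

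Finally take $S=\mathbb R^{2n+1}$ and restore $F$. The height of $\Sigma(x)$ is at most $2^{2n+2}$, and a finite union of discrete subsets of $\mathbb R$ is countable. ∎

### 5.2. Subanalytic sets

The first three properties are in [4, 19], the fourth in [10], and the last in [9].

**(S1)** Tame sets are stable under first-order definitions. The restriction to a compact box of a function analytic near it is tame. A tame family of nonempty sets has a tame selection. A tame subset of $\mathbb R^k$ with empty interior has dimension less than $k$, and $\dim(\overline S\setminus S)<\dim S$ for nonempty tame $S$.

**(S2)** A tame set has a finite partition into tame analytic cells, on which finitely many given tame maps are analytic. A cell lying over an open interval of the first axis is homeomorphic, over this interval, to its product with an open cube.

**(S3)** A tame family of closed sets, indexed by $t\in\mathbb R$, is closed over the complement of a finite set of times. Applied to $\operatorname{aff}N_t\setminus\operatorname{ri}N_t$, this shows that the relative interiors of a tame convex family form an open subset of the bundle of affine hulls, outside finitely many times.

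**(S4)** Let $f$ be bounded and tame on $U\times(0,1)$, with $U$ open and nonempty. There are an open box $U_0\subset U$, an integer $k\ge1$ and $\varepsilon_0>0$ such that $f(u,\varepsilon^k)$ extends analytically to $U_0\times(-\varepsilon_0,\varepsilon_0)$.

**(S5)** Let $f(N,\tau)$ be tame and defined, for each $N$, for small $\tau>0$. There is an integer $l$ such that, for each $N$, one has $|f(N,\tau)|\le\tau^{-l}$ for all sufficiently small $\tau>0$.
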